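# The price of not knowing the column space in low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a real $n\times n$ matrix $M$ from linear measurements in white Gaussian noise of known variance $\sigma^2$. Candès and Plan showed that under the restricted isometry property one can match, up to a constant factor, an oracle that chooses the best column space and then fits the data by least squares. We ask for the best value of this factor. If the factor must work in all dimensions and an additive term of order $\sigma^2$ is allowed, it tends to two as the isometry constant tends to zero.

More precisely, let $\mathcal R(M)=\min_k\{\sum_{i>k}\sigma_i^2+k(2n-k)\sigma^2\}$, where the $\sigma_i$ are the singular values of $M$. For every operator whose isometry constant at rank $4r$ is small enough in terms of $\epsilon$, we construct an estimator with mean-squared error at most $(1+\epsilon)\mathcal R(M)+C_\epsilon\sigma^2$ for all $M$ of rank at most $r$. The operator need not be random. When every entry is observed, a single estimator has mean-squared error at most $\mathcal R(M)+C\sigma^2$ for every $M$, with $C$ independent of the dimension and the rank.

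## I. Introduction

Low-rank matrix recovery is concerned with estimating a matrix $M\in\mathbb R^{n\times n}$ from data
$$y=\mathcal A(M)+z,\qquad z\sim N(0,\sigma^2I_m),\tag{I.1}$$
where the linear operator $\mathcal A$ and the noise level $\sigma$ are known. Candès and Plan [1], [2] proposed a benchmark for this problem. An oracle who knows $M$ selects a subspace of $\mathbb R^n$ and returns the least-squares fit among matrices whose columns lie in that subspace. When $\mathcal A$ is nearly isometric on low-rank matrices and $M$ has low rank, the mean-squared error (MSE) of the best selection is close to
$$\mathcal O(M)=\sum_i\min(\sigma_i^2,n\sigma^2).$$
They proved that nuclear-norm minimization has squared error at most $C\,\mathcal O(M)$ with high probability, for an unspecified constant $C$.

How much does it really cost not to know the column space? For sparse vectors of length $n$, the corresponding price is the factor $2\log n$ of Donoho and Johnstone [4]. For matrices, a parameter count suggests an answer. The oracle fits $kn$ parameters at rank $k$, whereas a matrix of rank $k$ has $k(2n-k)$. One may therefore hope to attain
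$$\mathcal R(M)=\min_{0\le k\le n}\Big\{\sum_{i>k}\sigma_i^2+k(2n-k)\sigma^2\Big\},\qquad \mathcal O(M)\le\mathcal R(M)\le2\,\mathcal O(M).\tag{I.2}$$
This benchmark makes no allowance for choosing $k$, or for the curvature of the set of rank-$k$ matrices. We show that it can be attained nonetheless. Apart from an additive $O(\sigma^2)$, we lose a factor $1+\epsilon$ for low-rank matrices under a sufficiently strong restricted isometry property (RIP), and no factor at all when every entry is observed.

Later work under the RIP, such as [5], [6], has found the sharp isometry constants that allow recovery at the optimal rate. Sharp constants in the error itself have been studied mainly for the identity operator and for random ensembles. Table I lists the closest results known to us.

| Operator | Squared error | Source |
|---|---|---|
| RIP, rank at most $r$ | $C\,\mathcal O(M)$ with high probability | [1], [2] |
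| Identity | $\min_k\{\sum_{i>k}\sigma_i^2+Cnk\sigma^2\}$ with high probability, $C>2$ | [7] |
| Identity, best soft thresholding | worst case $(6+o(1))nr\sigma^2$, as $n\to\infty$ and then $r/n\to0$ | [8] |
| Identity, rank and ratios $\sigma_i/(\sqrt n\sigma)$ fixed | at most $(1+o(1))\mathcal R(M)$ as $n\to\infty$ | [9], [10] |
| Identity, size $n\times p$ with $n>p+1$ | MSE of the best linear rule $Y\mapsto YC$, plus $2p(p+1)\sigma^2$ | [11] |
| RIP with $\delta_{4r}\le\delta(\epsilon)$, rank at most $r$ | MSE at most $(1+\epsilon)\mathcal R(M)+C_\epsilon\sigma^2$ | Theorem 3 |
| Identity, every $M$ and $n$ | MSE at most $\mathcal R(M)+C\sigma^2$ | Theorem 7 |

*Table I. Guarantees for matrix estimation in Gaussian noise.*

### A. Organization of the paper

Section II treats operators obeying the RIP. The difficulty there is that the noise matrix $\mathcal A^*(z)$ may lie in a subspace of dimension far below $n^2$. We show that the RIP at rank two already makes its singular values behave like those of white noise.

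Section III treats the fully observed case, where the aim is to lose only an additive constant. It is independent of Section II, and it supplies the large-rank case of Theorem 3.

### B. Notation

All matrices are real and $M$ is square. We write $\|X\|$ for the operator norm and $\|X\|_F$ for the Frobenius norm. The singular values of $M$ are $\sigma_1\ge\dots\ge\sigma_n$. Those of any other matrix are listed in *increasing* order, $s_1\le\dots\le s_n$, with singular vectors $u_j,v_j$. We set
$$x_j=s_j^2,\qquad S_b=x_1+\dots+x_b,\qquad h_b=\sum_{j>b}1/x_j .$$
Thus $S_b$ is the squared distance to the matrices of rank at most $n-b$.

For an odd function $\eta$, put $\eta(X)=\sum_j\eta(s_j)u_jv_j^*$. Let $\mathcal G=\mathcal A^*\mathcal A$ and $N=\mathcal A^*(z)$, and let $Z$ have iid standard Gaussian entries. In all proofs we rescale so that $\sigma=1$. The letter $C$ denotes numerical constants, and $C_\epsilon$ denotes constants depending only on $\epsilon$.

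## II. Measurements obeying the RIP

**Definition 1** ([3], [1]). The isometry constant $\delta_r$ is the least $\delta$ such that $\big|\|\mathcal A(X)\|_{\ell_2}^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ whenever $\operatorname{rank}X\le r$.

By polarization,
$$|\langle X,(\mathcal G-I)X'\rangle|\le\delta_{r+r'}\|X\|_F\|X'\|_F\tag{II.1}$$
when $X$ and $X'$ have ranks at most $r$ and $r'$.

### A. Minimax error bound

We first record that the parameter count cannot be beaten. The argument is a standard linearization; see [8, Theorem 9] for the identity operator.

**Theorem 2.** *For every $\mathcal A$, every $1\le r\le n$ and every estimator $\hat M$,*
$$\sup_{\operatorname{rank}M\le r}\mathbb E\|\hat M-M\|_F^2\ge\frac{r(2n-r)\sigma^2}{1+\delta_1}.$$

*Proof.* Let $\mathcal T$ be the space of matrices whose lower right $(n-r)\times(n-r)$ block vanishes. Its dimension is $d=r(2n-r)$. For $\Theta$ in the Frobenius ball of radius $K$ in $\mathcal T$, and for $t>K$, set
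$$M_t(\Theta)=\begin{pmatrix}tI+\Theta_{11}&\Theta_{12}\\ \Theta_{21}&\Theta_{21}(tI+\Theta_{11})^{-1}\Theta_{12}\end{pmatrix}.$$
This matrix has rank $r$, and $M_t(\Theta)-M_t(0)\to\Theta$ uniformly as $t\to\infty$. So the law of $y-\mathcal A(M_t(0))$ converges in total variation, uniformly in $\Theta$, to that of $\mathcal A(\Theta)+z$.

Projecting $\hat M-M_t(0)$ onto the ball gives an estimator of $\Theta$ whose loss is bounded and no larger than that of $\hat M$. The supremum is therefore at least the minimax risk of this linear model over the ball. As $K\to\infty$, that risk tends to $\operatorname{tr}\mathcal G_{\mathcal T}^{-1}\in(0,\infty]$, where $\mathcal G_{\mathcal T}$ is the compression of $\mathcal G$ to $\mathcal T$. Since $\mathcal T$ has an orthonormal basis of rank-one matrices,
$$\operatorname{tr}\mathcal G_{\mathcal T}^{-1}\ge d^2/\operatorname{tr}\mathcal G_{\mathcal T}\ge d/(1+\delta_1).\qquad\blacksquare$$

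On rank-one matrices the oracle has MSE at most $n\sigma^2/(1-\delta_1)$. Its advantage is thus a factor of at least $2-o(1)$ when $\delta_1\to0$ and $n\to\infty$.

### B. Oracle error bound

Our first main result shows that the advantage is no larger, whatever the singular values of $M$ are.

**Theorem 3.** *For every $\epsilon>0$ there are $\delta>0$ and $C_\epsilon<\infty$, depending only on $\epsilon$, with the following property. If $1\le r\le n$ and $\delta_{4r}\le\delta$, then there is an estimator $\hat M$, depending on $\mathcal A,r,\sigma,\epsilon$, such that*
$$\mathbb E\|\hat M-M\|_F^2\le(1+\epsilon)\mathcal R(M)+C_\epsilon\sigma^2$$
*for every $M$ of rank at most $r$.*

The trace argument above shows that least squares on a $k$-dimensional column space has variance at least $nk\sigma^2/(1+\delta_1)$. The oracle's MSE is therefore at least $\mathcal O(M)/(1+\delta_1)$. By (I.2), $\hat M$ is within a factor $2(1+\epsilon)(1+\delta_1)$ of the oracle, up to the additive term. Some additive term is necessary, since an estimator with zero risk at $M=0$ vanishes almost everywhere.

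When $r/n$ is small, which includes all strongly undersampled problems, the estimator is simple. Take $\sigma=1$ and $\epsilon\le1/2$. Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $[0,1+\epsilon]$ and $1$ on $[1+2\epsilon,\infty)$. Let $\eta$ be the odd function with
$$\eta(s)=\zeta(s^2/4n)\sqrt{(s^2-4n)_+},\qquad s\ge0 .\tag{II.2}$$
It is smooth and nondecreasing, and its Lipschitz constant $L\ge1$ depends only on $\epsilon$. Let $\eta_r(X)$ retain the $r$ leading terms of $\eta(X)$. Starting from $X_0=0$, iterate
$$X_{t+1}=\eta_r\big(X_t+\mathcal A^*(y-\mathcal A(X_t))\big),\tag{II.3}$$
and stop after $\lceil\log_2(2+\|y\|_{\ell_2})\rceil$ steps.

Neither ingredient is new. The function $\eta$ is a smoothed form of the shrinker in [9], [10], which Romanov and Gavish [12] used in an iteration for random measurements. The form of (II.3) and its contraction argument follow singular value projection [13]. The task is to show that $\eta$ keeps its sharp performance under the RIP alone.

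### C. Comparison with white noise

The key observation is that the derivative of a spectral map is diagonalized by matrices of rank at most two. A different comparison principle for dependent Gaussian matrices, based on free probability, appears in [14].

**Lemma 4.** *Suppose that $\delta_2<1$ and $\sigma=1$.*

*(a) If $\eta$ is any odd nondecreasing $C^1$ function, then at every $X$,*
$$(1-\delta_2)\operatorname{div}\eta(X)\le\operatorname{tr}\big(\mathcal G\,D\eta(X)\big)\le(1+\delta_2)\operatorname{div}\eta(X).$$

*(b) Let $\omega$ be even, convex and of polynomial growth, and put $\Omega(X)=\sum_j\omega(s_j(X))$. For every $M$,*
$$\mathbb E\,\Omega(M+\sqrt{1-\delta_2}\,Z)\le\mathbb E\,\Omega(M+N)\le\mathbb E\,\Omega(M+\sqrt{1+\delta_2}\,Z).$$

*Proof.* Apply the divided-difference formula for the derivative of a matrix function [15, Theorem V.3.3] to $\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$. It shows that $X\mapsto\eta(X)$ is $C^1$, and that $D\eta(X)$ has the following orthonormal eigenvectors and eigenvalues:
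$$u_jv_j^*:\ \ \eta'(s_j),\qquad\quad \frac{u_jv_k^*\pm u_kv_j^*}{\sqrt2}:\ \ \frac{\eta(s_k)\mp\eta(s_j)}{s_k\mp s_j}\quad(j<k).\tag{II.4}$$
A quotient $0/0$ is read as a derivative. The eigenvalues are nonnegative, and each eigenvector $E$ obeys $|\langle E,\mathcal GE\rangle-1|\le\delta_2$. This proves (a).

For (b), we may assume by mollification that $\omega$ is smooth. Then $\nabla\Omega(X)=\omega'(X)$. Take $Z$ independent of $N$. Gaussian integration by parts gives
$$\frac d{dt}\,\mathbb E\,\Omega\big(M+\sqrt t\,N+c\sqrt{1-t}\,Z\big)=\tfrac12\,\mathbb E\operatorname{tr}\big[(\mathcal G-c^2I)\nabla^2\Omega\big].$$
By (a), this is nonnegative for $c^2=1-\delta_2$ and nonpositive for $c^2=1+\delta_2$. $\blacksquare$

For $x\ge4n$, write $q(x)=\sqrt{1-4n/x}$.

**Lemma 5.** *Let $\sigma=1$. For each $\epsilon\in(0,1/2]$ there are $\delta,c>0$ and $n_0$ such that, if $\delta_2\le\delta$ and $n\ge n_0$, the following event $\mathcal E$ has probability at least $1-e^{-cn}$: we have $\|N\|^2\le4n(1+\epsilon/2)$ and*
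$$\operatorname{tr}(xI-N^*N)^{-1}\le\frac{1-q(x)}2+\frac{\epsilon^3n}x\qquad\text{for all }x\ge4n(1+\epsilon).$$

*Proof.* The difference of two rank-one matrices has rank at most two. The Sudakov–Fernique inequality therefore gives
$$\mathbb E\|N\|\le\sqrt{1+\delta_2}\,\mathbb E\|Z\|\le2\sqrt{(1+\delta_2)n}.$$
Also $\|\mathcal A^*(w)\|\le\sqrt2\,\|w\|_{\ell_2}$ for every $w$, so Gaussian concentration gives the first claim.

Put $\nu_p=n^{-p-1}\operatorname{tr}(N^*N)^p$, and let $c_p$ be the Catalan numbers. Then
$$\operatorname{tr}(xI-N^*N)^{-1}=\frac nx\sum_{p\ge0}\nu_p\Big(\frac nx\Big)^p,\qquad\frac{1-q(x)}2=\frac nx\sum_{p\ge0}c_p\Big(\frac nx\Big)^p.$$
By the first claim, there is $p_0=p_0(\epsilon)$ with $\sum_{p>p_0}\nu_p(n/x)^p\le\epsilon^3/2$.

For $1\le p\le p_0$, Lemma 4(b) and the Marčenko–Pastur moment limit give $\mathbb E\nu_p\le(1+\delta_2)^p(c_p+o(1))$, where $o(1)$ does not depend on $\mathcal A$. The quantity $\nu_p^{1/2p}$ is a norm of $N$ dominated by $\|N\|/\sqrt n$, so it is $\sqrt{2/n}$-Lipschitz in $z$. Hence, for small $\delta$ and large $n$, we have $\nu_p\le c_p+\epsilon^3/2$ for all these $p$ outside an event of exponentially small probability. Since $\nu_0=c_0$ and $n/x\le1/4$, the second claim follows. $\blacksquare$

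We also need a stability estimate. Let $\|X\|_{(k)}$ be the $\ell_2$ norm of the $k$ largest singular values of $X$.

**Lemma 6.** *Let $\eta$ be as in (II.2). If $\operatorname{rank}\eta(X)\le r$, then for every $X'$,*
$$\|\eta_r(X')-\eta(X)\|_F\le2L\|X'-X\|_{(2r)}.$$

*Proof.* Let $P$ project onto the joint span of the $r$ leading left singular vectors of $X$ and of $X'$. Define $Q$ likewise on the right. Compression by $P$ and $Q$ preserves the $r$ leading singular triples of each matrix and does not increase the norm of the remainder. Thus $\eta(PXQ)=\eta(X)$, and $\eta_r(X')$ is a best rank-$r$ approximation of $\eta(PX'Q)$. It follows that
$$\|\eta_r(X')-\eta(X)\|_F\le2\|\eta(PX'Q)-\eta(PXQ)\|_F\le2L\|P(X'-X)Q\|_F,$$
where the last step uses (II.4). Both projections have rank at most $2r$. $\blacksquare$

### D. Proof of Theorem 3

It suffices to obtain the factor $1+C\epsilon$ for $\epsilon\le1/2$. Put $c_*=\min(1/n_0,\epsilon^3/L)$. Choose $\delta$ small enough for Lemma 5, and such that
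$$\delta\le\epsilon^3,\qquad2L\delta\le\epsilon,\qquad\lceil1/c_*\rceil\delta\le\epsilon/2.$$
In the first three steps we assume $r\le c_*n$, so that $n\ge n_0$. Write $Y=M+N$ and $\theta=4n(1+2\epsilon)$.

*Step 1: Stein's formula.* We have
$$\|\eta(Y)-M\|_F^2=\|\eta(Y)-Y\|_F^2-\|N\|_F^2+2\langle\eta(Y)-M,N\rangle .$$
Gaussian integration by parts and Lemma 4(a) give
$$\mathbb E\|\eta(Y)-M\|_F^2\le\mathbb E\big[\Lambda-\|N\|_F^2\big],\qquad\Lambda=\|\eta(Y)-Y\|_F^2+2(1+\delta)\operatorname{div}\eta(Y).$$
By (II.4), with $\eta_j=\eta(s_j(Y))$,
$$\operatorname{div}\eta(Y)=\sum_k\Big[\eta'(s_k)+\sum_{j<k}\frac{2(s_k\eta_k-s_j\eta_j)}{x_k-x_j}\Big].$$
Each pair term is at most $2L$. Call $k$ *active* if $x_k>4n(1+\epsilon)$. Only active $k$ contribute to the divergence.

Weyl's inequality gives $s_j(Y)\le s_{j+r}(N)$ for $j\le n-r$. On $\mathcal E$ these indices are inactive, and an active $k$ contributes at most
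$$2s_k\eta_k\operatorname{tr}(x_kI-N^*N)^{-1}+2rL$$
to the divergence. With $q=q(x_k)$, we have $2s_k\eta_k(1-q)\le x_k(1-q^2)=4n$. We also have
$$(s_k-\eta_k)^2+2s_k\eta_k(1-q)=4n+(s_kq-\eta_k)^2\le\min(x_k,\theta),\tag{II.5}$$
because $0\le\eta_k\le s_kq$, with $\eta_k=s_kq$ when $x_k\ge\theta$. So on $\mathcal E$, an active $k$ contributes to $\Lambda$ at most
$$\min(x_k,\theta)+4\delta n+8\epsilon^3n+8rL\le\min(x_k,\theta)+20\epsilon^3n .$$

By Weyl's inequality again, the number of active indices on $\mathcal E$ is at most
$$\#\{i:\sigma_i>\epsilon\sqrt n/3\}\le9\,\mathcal O(M)/(\epsilon^2n).$$
Off $\mathcal E$, we use (II.5) and $\operatorname{div}\eta\le Ln^2$. Since $\mathbb E(\|Y\|_F^2-\|N\|_F^2)=\|M\|_F^2$, we conclude that
$$\mathbb E\|\eta(Y)-M\|_F^2\le\|M\|_F^2-\mathbb E\sum_j(x_j(Y)-\theta)_++180\epsilon\,\mathcal R(M)+C_\epsilon.\tag{II.6}$$

*Step 2: passing to white noise.* Let $k\le r$ attain the minimum in (I.2), and put $Y'=M+\sqrt{1-\delta_2}\,Z$. Apply Lemma 4(b) with $\omega(s)=(s^2-\theta)_+$, and then Lemma 8 below, rescaled to noise variance $1-\delta_2$:
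$$\mathbb E\sum_j(x_j(Y)-\theta)_+\ge\mathbb E\big[\|Y'\|_F^2-S_{n-k}(Y')\big]-k\theta\ge\sum_{i\le k}\sigma_i^2+(1-\delta)k(2n-k)-k\theta .$$
Now $k\theta=2k(2n-k)+2k^2+8\epsilon nk$, while $k\le\epsilon n$ and $nk\le\mathcal R(M)$. Substitution in (II.6) yields
$$\mathbb E\|\eta(Y)-M\|_F^2\le(1+C\epsilon)\mathcal R(M)+C_\epsilon.\tag{II.7}$$

*Step 3: the iteration.* The argument of $\eta_r$ in (II.3) equals $Y+(\mathcal G-I)(M-X_t)$. By (II.1),
$$\|(\mathcal G-I)(M-X_t)\|_{(2r)}\le\delta\|M-X_t\|_F.$$
Apply Lemma 6 with $X=Y$ on $\mathcal E$, and with $X=M$ off $\mathcal E$. This gives $\|X_{t+1}-M\|_F\le e+\epsilon\|X_t-M\|_F$, where
$$e=\begin{cases}\|\eta(Y)-M\|_F&\text{on }\mathcal E,\\ \sqrt{r\theta}+2L\sqrt{2r}\,\|N\|&\text{off }\mathcal E.\end{cases}$$
The output therefore satisfies
$$\|\hat M-M\|_F\le\frac e{1-\epsilon}+\frac{\|M\|_F}{2+\|y\|_{\ell_2}}.$$
Let $\xi\sim N(0,1)$ be the component of $z$ along $\mathcal A(M)$. Then $\|M\|_F\le2\|\mathcal A(M)\|_{\ell_2}\le2(\|y\|_{\ell_2}+|\xi|)$, so the last term is at most $2+|\xi|$. By Cauchy–Schwarz and Lemma 5, $\mathbb E\,e^21_{\mathcal E^c}\le C_\epsilon$. The claim now follows from (II.7) and the inequality $(a+b)^2\le(1+\epsilon)a^2+(1+1/\epsilon)b^2$.

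*Step 4: large rank.* Suppose that $r>c_*n$. Any matrix is a sum of $\lceil n/r\rceil$ mutually orthogonal matrices of rank at most $r$. By (II.1), $\|\mathcal G-I\|\le\lceil n/r\rceil\delta\le\epsilon/2$.

Add to $\mathcal G^{-1}\mathcal A^*(y)$ an independent centered Gaussian matrix with covariance $(1+\epsilon)I-\mathcal G^{-1}\succeq0$. The result has the law of $M+\sqrt{1+\epsilon}\,Z$, and Theorem 7 below gives MSE at most $(1+\epsilon)(\mathcal R(M)+C)$. Averaging over the added noise removes the randomization without increasing the MSE. $\blacksquare$

## III. Fully observed matrices

We now observe $Y=M+\sigma Z$, which is equivalent to (I.1) with $\mathcal G=I$. Here the factor $1+\epsilon$ can be removed, and no assumption on $M$ is needed.

**Theorem 7.** *There is a numerical constant $C$ with the following property. For every $n$ there is an estimator $\hat M(Y,\sigma)$ such that, for all $M\in\mathbb R^{n\times n}$,*
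$$\mathbb E\|\hat M-M\|_F^2\le\min_{0\le k\le n}\Big\{\sum_{i>k}\sigma_i^2+k(2n-k)\sigma^2\Big\}+C\sigma^2 .$$

By Theorem 2, this one estimator is within $C\sigma^2$ of the minimax risk at every rank simultaneously. Not knowing the rank thus costs no more than a bounded number of extra parameters. The estimator is explicit and needs one singular value decomposition, but the constant $C$ given by our proof is very large.

### A. The small singular values

The only distributional estimate we need says that the large singular values push the small ones down. Put $\phi(h)=h/(1+3h)$.

**Lemma 8.** *Let $Y=M+Z$, $1\le b\le n$ and $k=n-b$. There is a random variable $\Xi\ge S_b$ such that*
$$\mathbb E\,\Xi\le b^2+\sum_{i>k}\sigma_i^2,\qquad\mathbb E(b^2-\Xi)_+^2\le2b^2,\qquad\mathbb E(\Xi-S_b)\ge b^2\,\mathbb E\phi(h_b).$$

*Proof.* For $k=0$, take $\Xi=\|Y\|_F^2$. Otherwise, rotate on the right so that the last $b$ columns of $M$ have total squared norm $\sum_{i>k}\sigma_i^2$. Condition on the first $k$ columns of $Y$, and choose an orthogonal matrix $O$, depending only on them, such that
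$$OY=\begin{pmatrix}R&H\\0&V\end{pmatrix}.$$
Here $R$ is $k\times k$ and almost surely invertible. The entries of $H$ and $V$ are conditionally independent Gaussians of variance one. Take $\Xi=\|V\|_F^2$. The first claim is immediate, and the second holds because $\Xi$ stochastically dominates $\chi^2_{b^2}$.

Let $\Sigma=RR^*+HH^*$. Projecting the rows of $OY$ onto the span of its first $k$ rows shows that
$$S_b\le\Xi-\operatorname{tr}(VH^*\Sigma^{-1}HV^*).$$
Let $g_1,\dots,g_b$ be the columns of $H$. Put $\Sigma_l=\Sigma-g_lg_l^*$ and $t_l=g_l^*\Sigma_l^{-1}g_l$. Conditionally, $\mathbb EV^*V\succeq bI$, so
$$\mathbb E(\Xi-S_b)\ge b\,\mathbb E\operatorname{tr}(H^*\Sigma^{-1}H)=b\sum_l\mathbb E\frac{t_l}{1+t_l}.$$

Write $\mathbb E_l$ for the expectation over $g_l$ alone. Then $\mathbb E_lt_l\ge\operatorname{tr}\Sigma_l^{-1}$. Also $\mathbb E_lt_l^2\le3(\mathbb E_lt_l)^2$, since $t_l$ is a sum of squares of Gaussian variables. By Cauchy–Schwarz,
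$$\mathbb E_l\frac{t_l}{1+t_l}\ge\frac{(\mathbb E_lt_l)^2}{\mathbb E_l(t_l+t_l^2)}\ge\phi(\operatorname{tr}\Sigma_l^{-1}).$$
Finally, $\Sigma$ is a $k\times k$ compression of $YY^*$. Interlacing gives $\operatorname{tr}\Sigma_l^{-1}\ge\operatorname{tr}\Sigma^{-1}\ge h_b$. $\blacksquare$

### B. Reduction to a pointwise inequality

A *rule* $f=(f_1,\dots,f_n)$, defined for $0\le s_1<\dots<s_n$, gives the estimator $\hat M=\sum_j(s_j-f_j(s))u_jv_j^*$. Stein's unbiased risk formula [16], [17] states that
$$\mathbb E\|\hat M-M\|_F^2=n^2-\mathbb E\,\Gamma(f),\tag{III.1}$$
where, with $\partial_j=\partial/\partial s_j$,
$$\Gamma(f)=\sum_j\big(2\partial_jf_j+2f_jD_j-f_j^2\big),\qquad D_j=\sum_{k\ne j}\frac{2s_j}{x_j-x_k}.$$

We apply (III.1) only to our final rule. For that rule, each $f_j/s_j$ is bounded and locally Lipschitz in $x$, with derivatives $O_n(1+1/\min_j(x_{j+1}-x_j))$. Matrices with a repeated singular value form a set of codimension two, so the estimator is absolutely continuous on almost every coordinate line. Its derivatives are integrable because the density of the singular values contains the factor $\prod_{j<k}(x_k-x_j)$. Stein's lemma therefore applies; see also [18].

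Put $F_b=2b^2-S_b$ and $\alpha=1/81$. For $b\ge1$ and any number $\Xi\ge S_b$, define
$$T_b=2b^2-\Xi+\alpha\big(\Xi-S_b-b^2\phi(h_b)\big)-\frac{4(b^2-\Xi)_+^2}{b^2},$$
and set $T_0=0$. Note that
$$T_b\le F_b-\alpha b^2\phi(h_b)\le2b^2.\tag{III.2}$$
With $\Xi$ taken from Lemma 8, we get $\mathbb E\,T_b\ge b^2-\sum_{i>n-b}\sigma_i^2-8$. Since $n^2-b^2=k(2n-k)$ for $k=n-b$, Theorem 7 follows once we find a rule such that, almost everywhere,
$$\Gamma(f)\ge T_b-C\qquad\text{for all }0\le b\le n\text{ and all }\Xi\ge S_b.\tag{III.3}$$
The rest of the argument is deterministic.

### C. Cutting the spectrum

Separate the $b$ smallest singular values from the others. Let $K_j$ be the part of the sum defining $D_j$ in which $k$ lies on the other side of the cut from $j$. Define
$$f^{(b)}_j=\lambda_bs_j1_{j\le b}+K_j,\qquad\lambda_b=\min(1,b^2/S_b),$$
with $f^{(0)}=0$. This rule applies James–Stein shrinkage below the cut and removes the repulsion across it. The factor $\lambda_b$ attains
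$$J_b=\max_{0\le\lambda\le1}(2\lambda b^2-\lambda^2S_b)\ge F_b.$$

**Lemma 9.** *We have $\Gamma(f^{(b)})\ge J_b-4-Q_b$, where*
$$Q_b=\sum_{j\le b<k}\frac{4(x_j+x_k)}{(x_k-x_j)^2}.$$

*Proof.* For distinct $j,k,l$, the cyclic sum of $x_j/((x_j-x_k)(x_j-x_l))$ vanishes. Hence
$$|D|^2=\sum_{j<k}\frac{4(x_j+x_k)}{(x_k-x_j)^2}.$$
The same identity within each block gives $|D|^2-|D-K|^2=Q_b$. Direct calculation gives $\sum_j\partial_jK_j=-Q_b$ and $\sum_{j\le b}s_j(D_j-K_j)=b(b-1)$.

Now write $\Gamma(f)=2\sum_j\partial_jf_j+|D|^2-|f-D|^2$. If $\lambda_b$ is treated as a constant, this equals $2\lambda_bb^2-\lambda_b^2S_b-Q_b$. Differentiating $\lambda_b$ adds $2\sum_{j\le b}s_j\partial_j\lambda_b\ge-4$. $\blacksquare$

The error $Q_b$ blows up when two singular values meet at the cut. Averaging over the position of the cut removes this singularity.

Fix $\tau=10^{-5}$, and write $[t]=\min(1,t_+)$. For an integer $\beta\ge1$, put $\theta_0=(4+7\tau)\beta$ and $\theta_1=(4+8\tau)\beta$. Let $\theta$ be a random threshold with distribution function
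$$W(x)=\Big[\frac{x-\theta_0}{\tau\beta}\Big]^2,$$
and let $B=\#\{j:x_j\le\theta\}$. The *averaged rule at scale $\beta$* is $\bar f=\mathbb E_\theta f^{(B)}$.

**Lemma 10.** *At almost every point where $\beta\le B\le2\beta$ and $h_B\le7$ for all $\theta\in[\theta_0,\theta_1]$,*
$$\Gamma(\bar f)\ge\mathbb E_\theta\big(J_B-\tau B^2h_B\big)-C .$$

*Proof.* Write $W_j=W(x_j)$ and $w_j=W'(x_j)$, with $W_0=0$ and $W_{n+1}=1$. Then $\bar f=\sum_b(W_{b+1}-W_b)f^{(b)}$. Differentiating the weights adds $4\sum_js_jw_j(f_j^{(j-1)}-f_j^{(j)})$ to $\Gamma$, and
$$f_j^{(j-1)}-f_j^{(j)}=\sum_{k\ne j}\frac{2s_j}{|x_j-x_k|}-\lambda_js_j .$$
Lemma 9 and the convexity of $|f|^2$ therefore give
$$\Gamma(\bar f)\ge\mathbb E_\theta J_B-4-4\sum_jx_jw_j-\sum_{j<k}P_{jk},$$
where, with $\Delta=x_k-x_j$,
$$P_{jk}=\frac{4(x_j+x_k)(W_k-W_j)}{\Delta^2}-\frac{8(x_jw_j+x_kw_k)}\Delta .$$

If $x_j>\theta_1$, then $P_{jk}=0$. If $x_k<\theta_1$, the convexity of $W$ on $[0,\theta_1]$ gives $W_k-W_j\le w_k\Delta$, so $P_{jk}\le0$.

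Suppose that $x_j<\theta_1<x_k$, and let $w_*=2/(\tau\beta)$. Then $W_k-W_j\le w_*\Delta$ and $w_*-w_j\le2\Delta/(\tau\beta)^2$. Hence
$$P_{jk}\le4w_*+8x_j(w_*-w_j)/\Delta\le C/\beta .$$
When $x_k\ge2\theta_1$, we also have $P_{jk}\le24/x_k$. So $P_{jk}\le C/x_k$ for all these pairs. At most $2\beta$ indices have $x_j<\theta_1$. Thus, for every $\theta$,
$$\sum_{j<k}P_{jk}\le C\beta h_B\le\tfrac\tau2\beta^2h_B+C,$$
where the last step uses $h_B\le7$.

Finally, $w_j$ vanishes unless $\theta_0\le x_j\le\theta_1$. In that case
$$4x_jw_j\le\frac{40}\tau\sqrt{W_j}\le\frac\tau2\beta^2\frac{W_j}{x_j}+\frac C\beta .$$
Sum over these at most $2\beta$ indices, and use $\sum_jW_j/x_j=\mathbb E_\theta h_B$ and $\beta\le B$. $\blacksquare$

Next we show that a well-placed cut competes with every other cut.

**Lemma 11.** *Suppose that $B\ge1$ and $h_B\le7$. Suppose also that $x_j\le(4+8\tau)B$ for $j\le B$, and that $x_j\ge(4+\tau)j$ for $j>B$. Then $J_B-\tau B^2h_B\ge T_b$ for all $b$ and all $\Xi\ge S_b$.*

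*Proof.* If $b\ge B$, then
$$J_B\ge F_B=F_b+\sum_{B<j\le b}(x_j-4j+2)\ge F_b+\tau B(b-B).$$
Also $B^2h_B\le b^2h_b+B(b-B)/4$, and $\tau h_b\le\alpha h_b/22\le\alpha\phi(h_b)$. The claim follows from (III.2).

If $b\le B/3$, take $\lambda=1/(4+8\tau)$. This gives $J_B\ge B^2/(4+8\tau)$, so $J_B-7\tau B^2\ge2B^2/9\ge T_b$.

In the remaining case, put $\rho=b/B\in(1/3,1)$ and $e=1-\rho$. We have $S_B\le S_b+(4+8\tau)eB^2$ and
$$1-\rho^4-4e\rho^2=e^2(1+2\rho-\rho^2)\ge e^2 .$$
The choice $\lambda=\rho^2$ therefore gives
$$J_B\ge b^2+\rho^4(b^2-S_b)+e^2b^2-8\tau eb^2 .$$
Since $\rho^4\ge\alpha$ and $1-\rho^4\le4e$,
$$\rho^4(b^2-S_b)\ge b^2-\Xi+\alpha(\Xi-S_b)-4e(b^2-\Xi)_+ .$$
Using $4et\le e^2b^2+4t^2/b^2$, we obtain
$$J_B\ge T_b+\alpha b^2\phi(h_b)-8\tau eb^2 .$$
Now $h_b\ge h_B+e/5$, so $\phi(h_b)\ge(h_B+e/5)/23$. Our constants satisfy $\alpha/115\ge8\tau$ and $\alpha/23\ge9\tau$. Hence $J_B\ge T_b+9\tau b^2h_B\ge T_b+\tau B^2h_B$. $\blacksquare$

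### D. Choosing the scale

We select $\beta$ through a partition of unity. Let $f^l$ be rules, let $\chi_l$ be Lipschitz functions with $\sum_l\chi_l^2=1$, and put $f=\sum_l\chi_l^2f^l$. Then
$$\Gamma(f)-\sum_l\chi_l^2\,\Gamma(f^l)=\sum_l\Big(\chi_l^2|f^l-f|^2+4\chi_l\langle\nabla\chi_l,f^l-f\rangle\Big)\ge-4\sum_l|\nabla\chi_l|^2,\tag{III.4}$$
with gradients taken in $s$. This is a form of the IMS localization formula [19], and it is closely related to the risk identities for mixtures in [20].

*Proof of Theorem 7.* Put $\beta^+=\lceil(1+\tau)\beta\rceil$. The scales are the integers $1,1^+,1^{++},\dots$ that do not exceed $n$. List them in decreasing order. At each scale, list the following two rules in the order shown, each with an angle $\psi$.

1. The ridge rule $f_j=\beta s_j/(x_j+\beta)$, with $\psi=\frac\pi2[\mu_\beta-4]$, where $\mu_\beta=\sum_j(x_j+\beta)^{-1}$.
2. The averaged rule at scale $\beta$, with $\psi=\frac\pi2\big[((4+7\tau)\beta-x_\beta)/(\tau\beta)\big]$.

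End the list with the zero rule and the angle $\pi/2$. For the $l$-th item set $\chi_l=\sin\psi_l\prod_{i<l}\cos\psi_i$. Our rule is $f=\sum_l\chi_l^2f^l$, and it has the regularity stated in Section III-B.

These are spherical coordinates, so $\sum_l\chi_l^2=1$ and $\sum_l|\nabla\chi_l|^2\le\sum_l|\nabla\psi_l|^2$. A ridge angle varies only where $\mu_\beta\le5$, and $|\nabla\mu_\beta|^2\le\mu_\beta/\beta^2$. The other angle varies only where $x_\beta\le5\beta$. Both therefore obey $|\nabla\psi|^2\le C/\beta$. The scales grow geometrically, so the loss in (III.4) is at most a numerical constant.

It remains to prove that $\Gamma(f^l)\ge T_b-C$ wherever $\chi_l\ne0$. At such a point, $\psi_l>0$ and all earlier angles are below $\pi/2$. Suppose that item $l$ has scale $\beta$. Then $x_{\beta'}>(4+6\tau)\beta'$ at every larger scale $\beta'$. Each $j\ge\beta^+$ lies in $[\beta',(1+\tau)\beta')$ for one of these scales, so
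$$x_j\ge(4+\tau)j\qquad\text{for all }j\ge\beta^+.\tag{III.5}$$

*The zero rule.* The same reasoning gives (III.5) for every $j\ge1$. Since $F_j-F_{j-1}=4j-2-x_j$, we get $T_b\le F_b\le0=\Gamma(0)$.

*A ridge rule.* By (III.5), $T_b\le\max_{j<\beta^+}F_j\le8\beta^2$. Direct calculation gives
$$\sum_j(\partial_jf_j+f_jD_j)=\beta^2\mu_\beta^2+\beta^2\sum_j(x_j+\beta)^{-2}-\beta\mu_\beta,\qquad|f|^2\le\beta^2\mu_\beta .$$
Since $\mu_\beta>4$, we have $\Gamma\ge\beta^2(2\mu_\beta^2-3\mu_\beta)\ge20\beta^2\ge T_b$.

*An averaged rule.* Here $x_\beta<\theta_0$ and $\mu_\beta<5$. For every $\theta\in[\theta_0,\theta_1]$, the following facts hold.

- We have $B\ge\beta$, and (III.5) gives $B\le2\beta$.
- For $j\le B$, we have $x_j\le\theta_1\le(4+8\tau)B$.
- For $j>B$, we have $x_j\ge(4+\tau)j$. This is (III.5) if $j\ge\beta^+$. Otherwise it follows from $j<(1+\tau)\beta$ and $x_j>\theta_0$.
- Since $x_j>4\beta$ for $j>B$, we have $h_B\le\frac54\mu_\beta\le7$.

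Lemmas 10 and 11 now give $\Gamma(\bar f)\ge T_b-C$. This proves (III.3), and with it the theorem. $\blacksquare$

## IV. Conclusion

For real square matrices in white Gaussian noise of known variance, we have established the following.

1. Under the RIP with a sufficiently small constant, the benchmark $\mathcal R(M)$ is attained on low-rank matrices up to a factor $1+\epsilon$ and an additive $C_\epsilon\sigma^2$.
2. Up to that additive term, the best dimension-free factor for mimicking the column-space oracle tends to two as the isometry constant tends to zero.
3. When all entries are observed, $\mathcal R(M)$ is attained for every matrix up to an additive $C\sigma^2$.

Several questions remain. Our proof does not give a useful value of $\delta(\epsilon)$. Can the factor in Theorem 3 be taken to be $1+C\delta_{4r}$? What is the smallest constant in Theorem 7? Finally, does that theorem hold for $n_1\times n_2$ matrices, with variance term $k(n_1+n_2-k)\sigma^2$ and a constant independent of the aspect ratio?
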